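# A Short Proof of Exponential Rates for Actively Learning Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman that non-homogeneous linear separators are actively learnable at an exponential rate under the uniform distribution on the sphere. The proof reduces the problem to finitely many one-dimensional threshold problems. It needs no hierarchy of classes, aggregation procedure, disagreement coefficient or generalization bound.

## 1 Introduction

An active learner draws unlabeled examples freely and pays only for the labels it requests. For non-homogeneous linear separators under the uniform distribution, this freedom appears useless in the worst case: a small cap is hard to find, and $\Omega(1/\epsilon)$ labels are needed to reach error $\epsilon$ [8]. Balcan et al. [2] showed that the obstacle disappears when the bound may depend on the target and the learner need not certify its answer. Their Theorem 4.1, which we take as their main theorem, says that polylogarithmically many labels then suffice for every separator.

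In this paper we reprove that theorem from first principles. Specifically:

1. We show that the algorithm of Cohn, Atlas and Ladner [7], with ties broken in favor of constant classifiers, needs only $\gamma\log(2/\epsilon\delta)$ labels, where $\gamma$ depends on the target. The proof consists of one geometric inequality and one potential function. It also covers the near-uniform distributions mentioned in [2]. The whole proof is in Section 4.1.

2. The theorem asks only that $\gamma$ be finite, but the argument of [2] also gives a constant polynomial in the dimension $d$ and in $1/\lambda$, where $\lambda$ is the mass of the minority class. In Section 4.2, a second and independent elementary argument gives the sharper label bound $O(\lambda^{-1}\log(2/\delta)+d\log(d/\lambda\epsilon\delta))$, at the price of much more unlabeled data.

Several ingredients come from earlier work. Predicting a constant until both labels appear is the device used for intervals in [2]. Fixing a few regions along the boundary and waiting for the sample to hit them is the classical argument for learning rectangles [5]. Our geometric inequality is a pointwise form of the comparison behind the disagreement coefficient bounds of [3, 10, 12]. What we believe to be new is the use of finitely many regions to control all separators at all scales, together with the resulting potential argument.

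Section 4.2 locates boundary points by binary search, as Baum [4] did with membership queries; Chen et al. [6] search along circles in the homogeneous case. Imitating such queries with a large pool is folklore. Sharma [13] studies it in depth, but his result for general halfspaces assumes full support in $\mathbb R^d$. Diakonikolas et al. [9] obtain a bound of a similar additive form with membership queries under the Gaussian distribution, even with noise.

## 2 The Traditional Analysis

The proof sketched in [2] and developed in [3] has three parts.

- The class is divided into subclasses, and an aggregation procedure combines one learner for each.
- A geometric calculation bounds the disagreement coefficient of a separator by order $\sqrt d/\lambda$.
- This bound is passed to the analysis of a disagreement-based algorithm [1, 11], which in turn rests on VC theory.

Friedman [10] replaced the second part by a general argument for smooth problems, and Hanneke [12] gives related results for separators under a density. Both still need a general label complexity theorem to obtain a rate. Wiener et al. [14] analyze the same kind of algorithm through sample compression bounds instead. We use none of these results.

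## 3 The PAC-Asymptotic Model

Let $X$ be the unit sphere in $\mathbb R^d$ and $D$ the uniform distribution on it. We assume $d\ge2$, since two labels suffice when $d=1$. Let $C$ be the class of functions $\operatorname{sign} f$ on $X$, where $f$ is a nonconstant affine function on $\mathbb R^d$. The convention for $\operatorname{sign}0$ is immaterial. The class contains both constant classifiers, because a hyperplane may miss $X$.

The learner draws independent examples from $D$ and may request the label $h^*(x)$ of any of them, where $h^*\in C$ is the target. After its $n$th request it outputs a hypothesis $h_n$, whose error is $\mathrm{err}(h_n)=D\{x:h_n(x)\ne h^*(x)\}$. The following is Definition 3 of [2].

**Definition 1** *The pair $(C,D)$ is learnable at an exponential rate if some algorithm has the following property. Each $h^*\in C$ has a finite constant $\gamma=\gamma(h^*,D)$ such that, for all $\epsilon,\delta\in(0,1)$, the algorithm reaches error at most $\epsilon$ within $\gamma\cdot\mathrm{polylog}(1/\epsilon,1/\delta)$ label requests with probability at least $1-\delta$.*

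For intuition, let $X$ be the circle and the target an arc, and suppose we query only points whose labels cannot be deduced. Once both labels have been seen, the undecided points form four short intervals, one on each side of each endpoint. The next query falls in the inner half of the longest interval with probability at least $1/8$, and then that interval is at least halved. So the expected total length decays geometrically. We will see that the same argument works in any dimension, with finitely many *corridors* in place of the four intervals.

## 4 Exponential Rates

### 4.1 Linear Separators

**Theorem 4.1** *The pair $(C,D)$ is learnable at an exponential rate. In fact, $\gamma\log(2/\epsilon\delta)$ label requests suffice.*

**Proof:** Let $R_n$ be the set of points on which some two separators consistent with the first $n$ labels disagree. The algorithm outputs a consistent separator $h_n$, constant if possible. It then draws fresh examples until one falls in $R_n$, and requests that label. (If $D(R_n)=0$, it makes no further request, and we keep $R_n$ and $h_n$ fixed from then on.)

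The sets $R_n$ decrease, and a queried point belongs to no later one. Since $h^*$ is consistent, $R_n$ is exactly the set of points where some consistent separator is wrong. In particular, $\mathrm{err}(h_n)\le D(R_n)$.

If $h^*$ is constant almost everywhere, then almost surely $\mathrm{err}(h_n)=0$ for all $n\ge1$. Otherwise, choose coordinates $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ so that $h^*(x)=\operatorname{sign}(t-b)$ with $|b|<1$. Write $m(x)=|t-b|$ for the margin of $x$, and let $\rho=(1-|b|)/2$. In the band $m(x)\le\rho$ we have $\|y\|\ge1-|t|\ge\rho$.

*Step 1: Corridors.* Cover the unit sphere of $\mathbb R^{d-1}$ by finitely many caps of angular radius $\pi/6$. Two vectors in the same cap have inner product at least $1/2$. For each cap $P$ and each sign $\sigma=\pm1$, define the corridor
$$Q=\{(y,t)\in X:\ y/\|y\|\in P,\ \ 0<\sigma(t-b)<\rho\}.$$
Let $M$ be the number of corridors.

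Under $D$, the direction $y/\|y\|$ is uniform and independent of $t$. The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$, so in the band it lies between two positive constants. Hence there are $c,K>0$ such that, for every corridor $Q$,
$$D\{x\in Q: m(x)<s\}\ge cs\quad(0\le s\le\rho),\qquad D\{x:m(x)\le s\}\le Ks\quad(s\ge0).\tag{1}$$

*Step 2: Every $h\in C$ has a corridor $Q$ such that, if $h$ is right at $x\in Q$ and wrong at $x'\in X$, then*
$$m(x')\le 2m(x)/\rho.\tag{2}$$

Write $h=\operatorname{sign}f$ with $f(y,t)=a(t-b)+u\cdot y+\beta$, and let $N=\|u\|+|\beta|$. Choose $\sigma$ with $\sigma\beta\le0$, and a cap containing $-\sigma u/\|u\|$ (any cap if $u=0$). Throughout the resulting corridor the true label is $\sigma$, and
$$-\sigma(u\cdot y+\beta)\ \ge\ \rho\|u\|/2+|\beta|\ \ge\ \rho N/2 .$$
Since $h$ is right at $x$,
$$0\le\sigma f(x)\le a\,m(x)-\rho N/2 .$$
This forces $a>0$, because $m(x)>0$ and $a$ and $N$ are not both zero. Since $h$ is wrong at $x'=(y',t')$, zero lies between $f(x')$ and $a(t'-b)$. Therefore
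$$a\,m(x')\le|u\cdot y'+\beta|\le N\le 2a\,m(x)/\rho ,$$
which is (2).

*Step 3: The potential.* For each corridor let
$$s_n(Q)=\inf\{m(x):x\in Q\setminus R_n\},$$
with $s_n(Q)=\rho$ if $Q\subseteq R_n$. These numbers never increase with $n$. Let $\Phi_n=\sum_Q s_n(Q)$. Condition on the first $n$ queries, and put $s=\max_Q s_n(Q)$.

Every $x'\in R_n$ has $m(x')\le 2s/\rho$. Indeed, take a consistent $h$ that is wrong at $x'$, and let $Q$ be its corridor. Then $h$ is right on all of $Q\setminus R_n$, so (2) gives the bound if that set is nonempty. If it is empty, then $s=\rho$ and the bound is trivial. By (1),
$$D(R_n)\le 2Ks/\rho\le 2K\Phi_n/\rho.\tag{3}$$

Suppose $s>0$, and let $Q$ be a corridor with $s_n(Q)=s$. Its points of margin less than $s/2$ all lie in $R_n$, and by (1) they have mass at least $cs/2$. By (3), the next query is one of them with probability at least $p=c\rho/(4K)$. In that case $s_{n+1}(Q)\le s/2$, so the potential drops by at least $s/2\ge\Phi_n/(2M)$. Thus
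$$\mathbb E[\Phi_{n+1}\mid\text{first $n$ queries}]\le\Big(1-\frac p{2M}\Big)\Phi_n ,$$
and this also holds when $s=0$. As $\Phi_0\le M\rho$, (3) gives
$$\mathbb E\,D(R_n)\le 2KM\,e^{-pn/(2M)}.$$
By Markov's inequality, once $n\ge(2M/p)\ln(2KM/\epsilon\delta)$, we have $D(R_n)\le\epsilon$ with probability at least $1-\delta$. On that event, $h_n$ and all later hypotheses have error at most $\epsilon$. ∎

**Note:** Uniformity was used only to identify the almost constant targets and to obtain (1). The proof therefore holds for any $D$ whose density with respect to the uniform distribution lies between two positive constants. The algorithm does not need to know $D$, $\epsilon$ or $\delta$.

### 4.2 An Explicit Constant

The constant obtained above grows exponentially with $d$, which Definition 1 permits. A different algorithm gives a small explicit constant. Let $\lambda$ be the probability of the less likely label under $h^*$ and the uniform distribution $D$.

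**Theorem 4.2** *There is an algorithm, given none of $\lambda,\epsilon,\delta$, with the following guarantee. If $\lambda=0$, its error is almost surely zero after one request. If $\lambda>0$, then with probability at least $1-\delta$ its error is at most $\epsilon$ after*
$$O\Big(\frac1\lambda\log\frac2\delta+d\log\frac d{\lambda\epsilon\delta}\Big)$$
*requests and at all later times.*

**Proof:** *The algorithm.* Query fresh examples, predicting their common label, until both a positive example $x^+$ and a negative example $x^-$ have appeared. This settles the case $\lambda=0$.

Now take Euclidean coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ with $x^-$ at the origin and $x^+$ on the positive $t$-axis. For each of the $d$ directions $u\in\{-e_1,e_1,\dots,e_{d-1}\}$, the half-plane $\{(ru,t):r\ge0\}$ meets $X$ in a circular arc from $x^-$ to $x^+$, of radius at most $1$.

Run rounds $k=1,2,4,8,\dots$. In round $k$, cut each arc into $2^k$ equal pieces and run a binary search on the division points. To assign a label to an interior division point, query a fresh example within distance $2^{-k-1}$ of it; almost surely one eventually appears. The search always keeps two points with opposite assigned labels, so after $k$ queries these are the ends of a single piece.

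Let $z_u=(r_uu,t_u)$ be the midpoint of that piece of arc, so that $r_u>0$. The $d$ points $r_uu$ are affinely independent, so a unique affine function $\hat g$ satisfies $\hat g(r_uu)=t_u$ for all $u$. Output $\operatorname{sign}(t-\hat g(y))$ until the next round ends.

*The mass of a slab.* Write $h^*=\operatorname{sign}f$, where the gradient $w$ of $f$ has unit length. We first check that
$$D\{x:|f(x)|\le s\}\le2d\sqrt s.\tag{4}$$
The polar angle $\phi\in[0,\pi]$ of a random point of $X$, measured from the direction $w$, has density $\sin^{d-2}\phi/Z$. Here
$$Z\ge\int_0^\pi\sin^{d-2}\phi\,|\cos\phi|\,d\phi=\frac2{d-1},$$
so the density is at most $d/2$. The slab corresponds to an interval of angles, say of length $\ell$. On it, $\cos\phi$ varies by at most $2s$ and by at least $1-\cos\ell\ge2\ell^2/\pi^2$. So $\ell\le\pi\sqrt s$, and (4) follows.

*The first stage.* Let $L=\lceil\lambda^{-1}\ln(4/\delta)\rceil$ and $\kappa=(\delta/(4dL))^2$. The first $L$ examples all have the same label with probability at most $2e^{-\lambda L}\le\delta/2$. By (4), one of them has $|f|\le\kappa$ with probability at most $\delta/2$.

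Assume neither happens. Then the first stage uses at most $L$ queries, $f(x^+)>\kappa$, and $f(x^-)<-\kappa$. Since $\|x^+-x^-\|\le2$, we can write $f(y,t)=a(t-g(y))$ with $g$ affine and $\kappa\le a\le1$.

*The rounds.* Consider a round in which $\eta=2^{2-k}$ is at most $\epsilon^2\kappa^3/(128d^3)$. Each $z_u$ lies within $(\pi+\frac12)2^{-k}\le\eta$ of examples of both labels, so $|f(z_u)|\le\eta\le\kappa/2$. Hence $z_u$ is at distance at least $\kappa/2$ from both $x^+$ and $x^-$. An altitude of a triangle equals the product of the two adjacent sides divided by the diameter of the circumcircle. Applied to the triangle $x^-z_ux^+$, this gives $r_u\ge\kappa^2/8$.

The affine function $\psi=\hat g-g$ satisfies $|\psi(r_uu)|=|f(z_u)|/a\le\eta/\kappa$. The origin lies between the two points $r_uu$ with $u=\pm e_1$, so $|\psi(0)|\le\eta/\kappa$ as well. Each partial derivative of $\psi$ is therefore at most $16\eta/\kappa^3$ in absolute value. Points of $X$ have $|y_i|\le2$, so $|\psi(y)|\le32d\eta/\kappa^3$ on $X$.

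At a misclassified point, $t$ lies between $g(y)$ and $\hat g(y)$, so
$$|f(y,t)|\le|\psi(y)|\le 32d\eta/\kappa^3\le\epsilon^2/(4d^2).$$
By (4), the error is at most $\epsilon$. This applies to every round with $k\ge k_0=\log_2\big(512d^3/(\epsilon^2\kappa^3)\big)$. The first such round ends within $L+4dk_0$ queries, and $k_0=O(\log(d/\lambda\epsilon\delta))$. ∎

**Note:** This algorithm waits for examples in very small balls, so its unlabeled sample is exponential in $d$. Definition 1 charges only for labels. Under the Gaussian distribution, very large pools are known to be necessary for a label bound of this additive form [9].

## 5 Conclusions

The exponential rate for linear separators has the same cause as the rate for intervals. A separator that is right at a point of small margin in each of finitely many corridors can be wrong only near the boundary. Each query then has a fixed chance of halving the longest undecided stretch in those corridors.

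We have not addressed the other results of [2], such as those on unions of intervals or polytopes. Step 3 uses little beyond (1) and (2), so it is natural to ask which other classes admit a finite system of corridors.
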